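# Arbitrary Announcements with Forgetting Capture Bisimulation-Invariant Second-Order Logic on Countably Infinite S5-Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what can be specified in arbitrary, group and coalition announcement logic when auxiliary atoms may be used and then forgotten by a bisimulation quantifier. Fix finitely many agents, at least two, and consider the bisimulation-invariant properties of countable $S5$-models that depend on finitely many atoms. In each of the three logics, such a property is definable with one existential block of forgetting if and only if it is $\Sigma^1_1$, and with $n$ alternating blocks if and only if it is $\Sigma^1_n$. On countably infinite models, the definable properties are therefore exactly the second-order ones. The same holds for the extensions with common knowledge. The main tool is a formula that enforces a given condition throughout a connected model, and uses neither common knowledge nor an additional agent.

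## 1 Introduction

**Quantifying over announcements.** *Public announcement logic* (PAL) [16] adds to *epistemic logic* (EL) the construct $[\psi]\varphi$, which evaluates $\varphi$ after all states refuting $\psi$ have been discarded. Three well-studied *quantified PALs* (QPALs) ask whether a suitable announcement exists. In *arbitrary PAL* (APAL) [5] any quantifier-free formula may be announced. In *group announcement logic* (GAL) [1] the members of a group announce things they know. In *coalition announcement logic* (CAL) [2] the remaining agents speak at the same time. The extensions with common knowledge are called APALC, GALC and CALC [4, 13]. See [9] for a survey.

**What is known about their strength.** QPALs are undecidable with two agents [12, 3] and lack the finite model property [10]. Galimullin and Kuijer [13] proved that satisfiability is $\Sigma^1_1$-hard once common knowledge is added. They use common knowledge to impose grid conditions everywhere in a model, and they ask how such a grid could be traversed without it.

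These results show that the logics can describe certain complicated models. Work on expressivity has mainly compared the logics with one another [1, 4, 9]. We ask for an exact answer to the underlying question: *which epistemic situations can a QPAL formula specify?*

**Forgetting.** Specifications commonly use auxiliary atoms. In modal logic these are forgotten by the *bisimulation quantifier* [20, 11]: $\tilde\exists R\,\varphi$ holds in a model if $\varphi$ holds in a model bisimilar to it up to the atoms in $R$. A property of this form is *projectively definable*.

Two benchmarks are known over arbitrary Kripke models. Basic modal logic is closed under forgetting [20], and is the bisimulation-invariant fragment of first-order logic [6]. Propositional dynamic logic with forgetting is the $\mu$-calculus [8], the bisimulation-invariant fragment of monadic second-order logic [14].

**Overview of the result.** We prove the corresponding theorem for full second-order logic. Assume finitely many agents, at least two. Let $\mathcal K$ be a bisimulation-invariant property of countable $S5$-models that depends on finitely many atoms. Then, in each of the six logics above,

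> $\mathcal K$ is definable with $n$ alternating blocks of bisimulation quantifiers, the first existential, if and only if $\mathcal K$ is $\Sigma^1_n$.

The case $n=1$ already has strong consequences. Common knowledge is projectively definable from announcement quantifiers. Over finitely many atoms, every computable model is characterised up to bisimulation by one formula with auxiliary atoms, and every $\Pi^1_1$ epistemic theory is axiomatised by one. The hardness theorem of [13] also follows, without common knowledge.

There are two difficulties. The first is that we cannot attach a grid to the model, since every added state must be bisimilar to an original one, and the formula must verify this. The second is that we must reach all states with neither common knowledge nor a universal agent. For this we give the model a symmetry that can be tested at one state, and arrange that an error at any distance breaks it.

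Several ingredients come from earlier work. Using a quantifier to compare the ends of two paths is the method of [12, 3, 13]. Our formulas $\mathit{cov}$ adapt Examples 2.1 and 2.2 of [3]. That a distant state can affect a quantifier by destroying a bisimilarity is the idea of Kooi's expressivity argument [9, Section 3.3]. Evaluating first-order formulas on a grid of assignments comes from cylindric modal logic [19]. Corollary 3 is an analogue of the Kleene–Craig–Vaught theorem [15, 7]. Thomason's reduction of second-order logic to modal logic [18] is related in spirit, but concerns consequence over frames.

**Outline of the paper.** Section 2 defines the logics and forgetting. Section 3 proves the characterisation and its corollaries. Section 4 discusses its scope.

## 2 Quantified Public Announcement Logics and Forgetting

Fix a finite set $A$ of agents with two distinct members $a$ and $b$, and a countably infinite set $P$ of atoms.

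**Definition 2.1.** The language $\mathsf{PALC}$ is given by
$$\varphi ::= p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid\square_i\varphi\mid[\varphi]\varphi\mid\blacksquare_G\varphi\qquad(p\in P,\ i\in A,\ G\subseteq A).$$
Adding the clause $[!]\varphi$, $[G]\varphi$ or $[\!\langle G\rangle\!]\varphi$ yields $\mathsf{APALC}$, $\mathsf{GALC}$ or $\mathsf{CALC}$. Omitting $\blacksquare_G$ yields $\mathsf{PAL}$, $\mathsf{APAL}$, $\mathsf{GAL}$ and $\mathsf{CAL}$. The language $\mathsf{EL}$ is $\mathsf{PAL}$ without announcements. We write $\Diamond_i$ for $\neg\square_i\neg$, and $\square\varphi$ for $\bigwedge_{i\in A}\square_i\varphi$.

**Definition 2.2.** A *model* $M=(S,\sim,V)$ consists of a non-empty set $S$, an equivalence relation $\sim_i$ for each agent, and a valuation $V:P\to2^S$. A pointed model is written $M_x$. The *$i$-class* of $x$ is $[x]_i$, and a *class* is always taken together with its agent. The *component* of $x$ consists of the states reachable from $x$ along the relations $\sim_i$.

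**Definition 2.3.** Let $\mathcal F$ be $\mathsf{PALC}$ for the logics with common knowledge and $\mathsf{PAL}$ for the others. Let $\mathcal F^G$ consist of the formulas $\bigwedge_{i\in G}\square_i\psi_i$ with $\psi_i\in\mathcal F$. Let $M^\psi$ be the restriction of $M$ to the states satisfying $\psi$. Atoms and Boolean connectives are interpreted as usual, and:

- $M_x\models\square_i\varphi$ iff $\varphi$ holds throughout $[x]_i$;
- $M_x\models\blacksquare_G\varphi$ iff $\varphi$ holds at all states reachable from $x$ by zero or more steps of agents in $G$;
- $M_x\models[\psi]\varphi$ iff $M_x\not\models\psi$ or $M^\psi_x\models\varphi$;
- $M_x\models[!]\varphi$ iff $M_x\models[\psi]\varphi$ for all $\psi\in\mathcal F$;
- $M_x\models[G]\varphi$ iff $M_x\models[\psi]\varphi$ for all $\psi\in\mathcal F^G$;
- $M_x\models[\!\langle G\rangle\!]\varphi$ iff for each $\psi\in\mathcal F^G$ true at $x$ there is $\chi\in\mathcal F^{A\setminus G}$ true at $x$ with $M^{\psi\wedge\chi}_x\models\varphi$.

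As usual, quantifiers range over quantifier-free formulas, while an explicit announcement may contain quantifiers. We will use this freedom.

From now on $\mathsf L$ is any of the six quantified languages, and $[*]$ stands for $[!]$, $[A]$ or $[\!\langle A\rangle\!]$ accordingly. The last two operators are equivalent. We use two facts.

**(A1)** For $\chi\in\mathsf{EL}$, the formula $[*]\varphi$ implies $[\square_i\chi]\varphi$ and $[\Diamond_i\chi]\varphi$. Indeed, the other agents may announce $\top$, and $\Diamond_i\chi$ is equivalent to $\square_i\Diamond_i\chi$.

**(A2)** Formulas of $\mathsf L$ are invariant under bisimulation. This is the usual induction, carried out first for $\mathcal F$ and then for $\mathsf L$ (cf. [10, Theorem 7]). In particular, truth is preserved by automorphisms and depends only on the component of the current state.

**Definition 2.4.** For $X\subseteq P$, an *$X$-bisimulation* satisfies forth and back for all agents and preserves the atoms in $X$. For finite $R\subseteq P$ and countable $M$,
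$$M_x\models\tilde\exists R\,\Phi\quad\text{iff}\quad N_y\models\Phi\text{ for some countable }N_y\text{ that is }(P\setminus R)\text{-bisimilar to }M_x.$$
The *$\Sigma_0$-formulas* over $\mathsf L$ are the formulas of $\mathsf L$. The *$\Sigma_{n+1}$-formulas* are those of the form $\tilde\exists R\,\neg\Phi$, where $\Phi$ is a $\Sigma_n$-formula.

**Definition 2.5.** Let $Q\subseteq P$ be finite. A *$Q$-property* is a class of countable pointed models closed under $Q$-bisimilarity. A *$Q$-code* is a model with state set $\mathbb Z$ and point $0$ in which all atoms outside $Q$ are false. A $Q$-property is $\Sigma^1_n$ if its $Q$-codes form a $\Sigma^1_n$ set in the (lightface) analytical hierarchy.

Every countable pointed model is bisimilar to one with state set $\mathbb Z$ and point $0$: pull it back along a surjection. So a $Q$-property is determined by its codes.

We use the standard normal forms and closure properties of the analytical hierarchy [17, Chapter 16]. In particular, a set of codes is $\Sigma^1_1$ exactly if it consists of the codes that can be expanded, by finitely many relations on $\mathbb Z$, to satisfy some fixed first-order sentence. The sentence may use the built-in predicates $v\le v'$ and $0\le v$. Addition and multiplication can be among the added relations, since their recursion equations determine them.

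## 3 QPALs with Forgetting Capture the Analytical Hierarchy

Fix a finite $Q\subseteq P$ and a finite relational vocabulary containing binary symbols $E_i$ for $i\in A$ and unary symbols $V_q$ for $q\in Q$. A *structure* is an interpretation of this vocabulary on $\mathbb Z$. Let $\theta$ be a first-order sentence, possibly with the built-in predicates, which implies that each $E_i$ is an equivalence relation. Every structure $\mathfrak A\models\theta$ then determines a $Q$-code $\mathrm{code}(\mathfrak A)$. We construct a formula $\Psi_\theta$, free of common knowledge, whose models are these codes up to $Q$-bisimilarity.

We may assume that $\theta$ uses only $\neg,\wedge,\exists$ and the variables $v_1,\dots,v_{k-1}$, where $k$ exceeds all arities, so $k\geq3$. We may also assume that its atomic formulas are of two kinds:

- *order formulas* $0\le v_c$ and $v_d\le v_c$ with $d\ne c$;
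- formulas $Y(v_1,\dots,v_h)$, with the variables in exactly this order.

To achieve this, rename the original variables away from $v_1,\dots,v_h$, replace $Y(w_1,\dots,w_h)$ by $\exists v_1\dots\exists v_h(\bigwedge_c v_c=w_c\wedge Y(v_1,\dots,v_h))$, and express equality by $\le$.

Let $\Theta$ consist of the subformulas of $\theta$, the formula $Y(v_1,\dots,v_h)$ for each symbol $Y$, and the four order formulas in $v_1,v_2$. We regard $v\in\mathbb Z^k$ as an assignment, and write $e_c$ for the $c$th unit vector. No formula of $\Theta$ depends on coordinate $k$. This spare coordinate will provide the symmetry.

### 3.1 The Intended Models

The set $\Lambda$ of *labels* consists of:

- *shifts* $\mathsf{sh}_c$ for $c\in\{\pm1,\dots,\pm k\}$;
- *parent labels* $\mathsf{par}_i$ for $i\in A$;
- *jumps* $\mathsf{jmp}_\lambda$ for $\lambda\in\{0,1,2\}$.

Shifts and parent labels are called *moves*. Each label has an agent: $\mathrm{ag}(\mathsf{par}_i)=i$, and $\mathrm{ag}(f)=a$ for all other labels $f$.

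The set $R$ of auxiliary atoms is disjoint from $Q$. It consists of the labels, the atoms $\mathsf{hub}$, $\mathsf{red}$, $\mathsf{blue}$, $\mathsf{lev}_0,\mathsf{lev}_1,\mathsf{lev}_2$, $\mathsf{name}_1,\mathsf{name}_2$, and an atom $\mathsf t_\eta$ for each $\eta\in\Theta$. The *data atoms* are the $\mathsf t_\eta$, the two name atoms, and the members of $Q$.

In any model, a *hub* is a state satisfying $\mathsf{hub}$, an *$f$-arrow* is a state satisfying the label $f$, and a *marker* is a state satisfying $\mathit{mark}:=\mathsf{red}\vee\mathsf{blue}$. The *targets* of an $f$-arrow are the hubs in its $\mathrm{ag}(f)$-class. Its *sources* are the hubs in its other classes. We write $y\to_f z$ if some $f$-arrow has source $y$ and target $z$. At hubs, this relation and its converse have the diamonds
$$\Diamond_f\varphi:=\bigvee_{i\ne\mathrm{ag}(f)}\Diamond_i\big(f\wedge\Diamond_{\mathrm{ag}(f)}(\mathsf{hub}\wedge\varphi)\big),\qquad
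\Diamond_f^{-1}\varphi:=\Diamond_{\mathrm{ag}(f)}\Big(f\wedge\bigvee_{i\ne\mathrm{ag}(f)}\Diamond_i(\mathsf{hub}\wedge\varphi)\Big).$$

Now let $\mathfrak A\models\theta$, and let $M$ be a model that differs from $\mathrm{code}(\mathfrak A)$ only on atoms outside $Q$. We define the *standard model* $N(M,\mathfrak A)$ by unravelling $M$ and replacing each state by three copies of $\mathbb Z^k$.

Let $T$ be the set of finite paths $\pi=(m_0,i_1,m_1,\dots,i_n,m_n)$ with $m_0=0$ and $m_{h-1}\sim_{i_h}m_h$. Put $\mathrm{end}(\pi)=m_n$. The labels act on the triples $u=(\pi,v,\lambda)\in T\times\mathbb Z^k\times\{0,1,2\}$ as follows:

- $\mathsf{sh}_{\pm c}$ adds $\pm e_c$ to $v$;
- $\mathsf{par}_i$ removes the last step of $\pi$ if it is an $i$-step, and otherwise does nothing;
- $\mathsf{jmp}_\mu$ replaces $\lambda$ by $\mu$.

The states are the pairs $(u,\sigma)$ with $\sigma\in\{\mathsf{hub}\}\cup\Lambda$. The *$i$-owner* of $(u,\sigma)$ is $\sigma(u)$ if $\sigma$ is a label with agent $i$, and is $u$ otherwise. Two states are $\sim_i$-related if they have the same $i$-owner.

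The atoms true at $((\pi,v,\lambda),\sigma)$ are:

- $\sigma$ and $\mathsf{lev}_\lambda$;
- $\mathsf t_\eta$ if $\mathfrak A\models\eta(v)$;
- $\mathsf{name}_d$ if $v_d=\mathrm{end}(\pi)$, for $d=1,2$;
- if $\sigma=\mathsf{jmp}_\lambda$, the atom $\mathsf{red}$ for even $v_k$ and $\mathsf{blue}$ for odd $v_k$;
- the atoms outside $R$ that hold at $\mathrm{end}(\pi)$ in $M$.

The *origin* $o$ is the hub of the triple $((0),\mathbf 0,0)$.

Each class contains exactly one hub, one marker, and one $\mathsf{sh}_c$-arrow for each $c$. The marker of $u$ has all its classes in common with the hub of $u$. On hubs, $\to_f$ is the function $f$.

Translation by $e_k$ preserves all relations and atoms, except that it exchanges $\mathsf{red}$ and $\mathsf{blue}$. Call a submodel *symmetric* if its domain is invariant under this translation, contains all hubs and $\mathsf{sh}_{\pm k}$-arrows, and contains no marker. Translation by $e_k$ is an automorphism of every symmetric submodel.

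**Lemma 1.** $N(M,\mathfrak A)_o$ is $(P\setminus R)$-bisimilar to $M_0$.

*Proof.* Map each triple $(\pi,v,\lambda)$, and each state $((\pi,v,\lambda),\sigma)$, to $\mathrm{end}(\pi)$. Atoms outside $R$ are preserved. The images of a state and of its $i$-owner are $\sim_i$-related, which gives forth. For back, let $x$ have $i$-owner $(\pi,v,\lambda)$, and let $m$ be $\sim_i$-related to the image of $x$. Extend $\pi$ by the step $(i,m)$ to a path $\pi'$. Then $((\pi',v,\lambda),\mathsf{par}_i)$ lies in $[x]_i$ and has image $m$. ∎

### 3.2 Traversing a Model without Common Knowledge

We first need to compare two nearby classes. For agents $i,j$ and $\sigma\in\{\mathsf{hub},\mathsf{sh}_k\}$, put
$$\mathit{cov}_{ij}(\sigma):=[*]\Diamond_j\sigma$$
in the group and coalition logics. In APAL and APALC, put
$$\mathit{cov}_{ij}(\sigma):=\neg\mathsf{sh}_{-k}\wedge\Diamond_i\mathsf{sh}_{-k}\wedge\Diamond_j(\sigma\wedge\neg\mathsf{sh}_{-k})\wedge[!]\big(\Diamond_i\mathsf{sh}_{-k}\to\square_j(\sigma\to\Diamond_i\mathsf{sh}_{-k})\big).$$

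**Lemma 2.**

(a) In any model, if $x$ satisfies $\mathit{cov}_{ij}(\sigma)\wedge\Diamond_i\chi$ with $\chi\in\mathsf{EL}$, then some $\sigma$-state in $[x]_j$ satisfies $\Diamond_i\chi$.

(b) In a standard model, every marker satisfies $\mathit{cov}_{ij}(\mathsf{hub})$ for all $i,j$. In a symmetric submodel, every hub satisfies $\mathit{cov}_{ba}(\mathsf{sh}_k)$ and every $\mathsf{sh}_k$-arrow satisfies $\mathit{cov}_{ba}(\mathsf{hub})$.

*Proof.* (a) For the first definition, announce $\Diamond_i\chi$ and use (A1). For the second, announce $\mathsf{sh}_{-k}\to\Diamond_i\chi$. This preserves $x$, the $\mathsf{sh}_{-k}$-arrows of $[x]_i$, and some $\sigma$-state $x'\in[x]_j$. Hence an $\mathsf{sh}_{-k}$-arrow of $[x']_i$ survives, so $x'$ satisfied $\Diamond_i\chi$.

(b) In each case let $x$ be the state in question and $x'$ the unique $\sigma$-state in $[x]_j$. For every agent $l$, the class $[x']_l$ is the image of $[x]_l$ under an automorphism, namely the identity or translation by $\pm e_k$. By (A2), every group announcement true at $x$ is true at $x'$. This settles the first definition. Likewise, an arbitrary announcement leaves an $\mathsf{sh}_{-k}$-arrow in $[x]_i$ if and only if it leaves one in $[x']_i$. The other conjuncts of the second definition are immediate. ∎

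The formula $\mathit{good}$ below says that each class has one colour, that colours change exactly across $\mathsf{sh}_{\pm k}$-arrows, and that markers lead to nothing new. Let $\mathit{flip}:=\mathsf{sh}_k\vee\mathsf{sh}_{-k}$. Let $\mathit{excl}$ say that at most one of $\mathsf{hub}$, $\mathit{flip}$ and $\mathit{mark}$ holds.
$$\begin{aligned}
\mathit{both}:={}&\bigwedge_i(\Diamond_i\mathsf{hub}\wedge\Diamond_i\neg\mathsf{hub})\\
\mathit{good}:={}&\mathit{both}\wedge\mathit{excl}\wedge\bigwedge_i(\Diamond_i\mathsf{red}\leftrightarrow\neg\Diamond_i\mathsf{blue})\\
&\wedge\bigwedge_{i\ne a}\big(\mathit{flip}\leftrightarrow(\Diamond_i\mathsf{red}\leftrightarrow\Diamond_a\mathsf{blue})\big)\wedge\Big(\mathit{mark}\to\bigwedge_{i,j}\mathit{cov}_{ij}(\mathsf{hub})\Big)
\end{aligned}$$

The next formula deletes all markers except those close to an error. It then checks that the red and blue sides have become indistinguishable.
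$$\begin{aligned}
\delta:={}&\mathit{mark}\to\neg\square\square\mathit{good}\\
\mathit{guard}:={}&\mathsf{hub}\wedge\square\square\mathit{good}\wedge[\delta]\square_a\big((\mathsf{hub}\to\mathit{cov}_{ba}(\mathsf{sh}_k))\wedge(\mathsf{sh}_k\to\mathit{cov}_{ba}(\mathsf{hub}))\big)
\end{aligned}$$

**Lemma 3.** The origin of a standard model satisfies $\mathit{guard}$. For any model $N$, if $N_o\models\mathit{guard}$, then $\mathit{both}$ holds throughout the component of $o$.

*Proof.* In a standard model every state is good, by construction and Lemma 2(b). So $\delta$ removes exactly the markers, leaving a symmetric submodel, and Lemma 2(b) gives $\mathit{guard}$.

Now let $N_o\models\mathit{guard}$. Call a class *safe* if all its states are good. A class containing a good state has a *colour*: it contains red states or blue states, but not both. For a good state $x$,

> $(\dagger)$ the colours of $[x]_i$ and $[x]_j$ differ iff $x$ satisfies $\mathit{flip}$ and exactly one of $i,j$ is $a$.

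The *starting classes* are the $b$-classes of the hubs and $\mathsf{sh}_k$-arrows in $[o]_a$. They are safe because $o$ satisfies $\square\square\mathit{good}$. A *walk of length $n$* is a sequence $K_0,x_1,K_1,\dots,x_n,K_n$ of classes and non-markers, where $K_0$ is a starting class and $x_h\in K_{h-1}\cap K_h$. A class is *watched* if some walk ends in it.

**Claim 1:** Every watched class is safe.

**Proof of Claim 1:** Otherwise take a shortest walk $K_0,x_1,\dots,x_{n+1},K_{n+1}$ ending in an unsafe class. All walks of length at most $n$ then consist of safe classes. Suppose that $K_n$ is red; the other case is symmetric. Its red states are within two steps of a state that is not good, so they survive $\delta$.

Let $i_h$ be the agent of $K_h$. Let $\omega_h$ be $\neg\mathit{mark}\wedge\mathit{flip}$ or $\neg\mathit{mark}\wedge\neg\mathit{flip}$, whichever holds at $x_h$. Put
$$\rho:=\Diamond_b\big(\omega_1\wedge\Diamond_{i_1}(\omega_2\wedge\dots\Diamond_{i_{n-1}}(\omega_n\wedge\Diamond_{i_n}\mathsf{red})\dots)\big),$$
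which for $n=0$ means $\Diamond_b\mathsf{red}$.

Write $K_0=[x]_b$, where $x\in[o]_a$ is a hub or an $\mathsf{sh}_k$-arrow. By $\mathit{excl}$, both $o$ and $x$ survive $\delta$, and the walk shows that $N^\delta_x\models\rho$. By $\mathit{guard}$ and Lemma 2(a), $N^\delta_{x'}\models\rho$ for some $x'\in[o]_a$ of the other of these two kinds.

So there is a walk of length $n$ from $[x']_b$, with the same agents and the same pattern of flips, that ends in a class containing a red state. Its classes are safe. Applying $(\dagger)$ backwards along the two walks shows that $[x]_b$ and $[x']_b$ have the same colour. But $x$ and $x'$ share their $a$-class, and exactly one of them satisfies $\mathit{flip}$. This contradicts $(\dagger)$.

Walks avoid markers, so it remains to deal with states that can be reached only through markers.

**Claim 2:** Let $\chi\in\mathsf{EL}$. If $\Diamond_i\chi$ holds at a state $x$ in the component of $o$, then it holds in some watched $i$-class.

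**Proof of Claim 2:** We use induction on the distance of $x$ from $o$, for all $i$ and $\chi$ at once. All classes of $o$ are watched. Let $x\sim_j y$ with $y$ closer to $o$. Then $y$ satisfies $\Diamond_j\Diamond_i\chi$, so some watched $j$-class $K$ contains a state $z$ satisfying $\Diamond_i\chi$.

By Claim 1, all states of $K$ are good. If $z$ is a marker, Lemma 2(a) lets us replace it by a hub of $K$ that satisfies $\Diamond_i\chi$. So we may assume that $z$ is not a marker, and then $[z]_i$ is watched.

If $\mathit{both}$ failed in the component, Claim 2 with $\chi=\neg\mathit{both}$ would contradict Claim 1. ∎

One globally enforced formula is enough to enforce any other, including formulas with quantifiers. For $\psi\in\mathsf L$ put
$$\mathit{all}(\psi):=[\mathsf{hub}\to\square_a\psi]\mathit{guard}\ \wedge\ [\neg\mathsf{hub}\to\square_a\psi]\mathit{guard}.$$

**Lemma 4.** If $\psi$ holds throughout a standard model, then its origin satisfies $\mathit{all}(\psi)$. For any model $N$, if $N_o\models\mathit{all}(\psi)$, then $\psi$ holds throughout the component of $o$.

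*Proof.* In the first case both announcements are trivial, and Lemma 3 applies.

For the second, suppose that $\square_a\psi$ fails in the component, and choose a state $x$ refuting it as close to $o$ as possible. Let $\ell$ be whichever of $\mathsf{hub}$ and $\neg\mathsf{hub}$ is false at $x$. The announcement $\ell\to\square_a\psi$ preserves a shortest path from $o$ to $x$, and removes every $\ell$-state of $[x]_a$. In the updated model, $o$ satisfies $\mathit{guard}$, while $x$ is in its component and refutes $\mathit{both}$. This contradicts Lemma 3. ∎

We also need to say that a data atom $r$ occurs somewhere along a line. We say instead that deleting certain $r$-states changes the truth value of a formula. For $1\le c<k$ put
$$\begin{aligned}
\kappa&:=\mathsf{hub}\vee\mathsf{sh}_c\vee\mathit{flip},\qquad
\kappa':=\kappa\wedge\neg(\mathsf{hub}\wedge r\wedge\Diamond_b\mathsf{red}),\\
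\mathit{ev}_c(r)&:=r\vee\big([\kappa]\mathit{cov}_{ba}(\mathsf{sh}_k)\wedge[\kappa']\neg\mathit{cov}_{ba}(\mathsf{sh}_k)\big).
\end{aligned}$$

**Lemma 5.**

(a) In any model $N$, if a hub $y$ satisfies $\mathit{ev}_c(r)$, then its component in $N^\kappa$ contains a hub satisfying $r$.

(b) In a standard model $N$, the hub of $(\pi,v,\lambda)$ satisfies $\mathit{ev}_c(r)$ whenever $r$ holds at the hub of $(\pi,v+me_c,\lambda)$ for some $m\in\mathbb Z$.

*Proof.* (a) Otherwise $y$ refutes $r$ and has the same component in $N^\kappa$ and $N^{\kappa'}$. By (A2) the second disjunct fails too.

(b) Let $y$ be the given hub, and choose $m$ with $|m|$ minimal. We may assume $m\neq0$. The submodel $N^\kappa$ is symmetric, so $y$ satisfies $[\kappa]\mathit{cov}_{ba}(\mathsf{sh}_k)$.

Let $y'$ be the hub of $(\pi,v-e_k,\lambda)$. Let $\rho$ be $r$ preceded by $|m|$ copies of $\Diamond_{\mathsf{sh}_c}$ if $m>0$, and of $\Diamond^{-1}_{\mathsf{sh}_c}$ if $m<0$. The atom $r$ does not depend on coordinate $k$. So $\kappa'$ preserves the intermediate hubs on the paths from $y$ and $y'$ described by $\rho$, and removes exactly one of the two final hubs. Hence in $N^{\kappa'}$ some $\rho'\in\{\rho,\neg\rho\}$ holds at $y$ and fails at $y'$.

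The $b$-class of the only $\mathsf{sh}_k$-arrow in $[y]_a$ has $y'$ as its only hub. So $\Diamond_b(\mathsf{hub}\wedge\rho')$ holds at $y$ and fails at that arrow. By Lemma 2(a), $N^{\kappa'}_y\not\models\mathit{cov}_{ba}(\mathsf{sh}_k)$. ∎

### 3.3 Encoding the Grids

Next we force the moves to behave as functions. Write $y\to_{\doteq}z$ if the hubs $y$ and $z$ share a class or are sources of the same arrow. This relation has the diamond
$$\Diamond_{\doteq}\varphi:=\bigvee_i\Diamond_i(\mathsf{hub}\wedge\varphi)\vee\bigvee_{f\in\Lambda}\ \bigvee_{i,j\ne\mathrm{ag}(f)}\Diamond_i\big(f\wedge\Diamond_j(\mathsf{hub}\wedge\varphi)\big).$$
In a standard model it is the identity. For a word $\alpha$ over $\Lambda\cup\{\doteq\}$, read from left to right, we define $\to_\alpha$ and $\Diamond_\alpha$ by composition. The dual of $\Diamond_\alpha$ is $\square_\alpha$, and the empty word is $\varepsilon$.

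Let $\mathcal E_\lambda$ contain the following pairs, in both orders, for all moves $f$, all $c\in\{\pm1,\dots,\pm k\}$ and all $\mu\in\{0,1,2\}$:
$$(\doteq,\varepsilon),\quad(f,f),\quad(\mathsf{sh}_c\mathsf{sh}_{-c},\varepsilon),\quad(\mathsf{sh}_cf,\ f\mathsf{sh}_c),\quad(\mathsf{jmp}_\mu f,\ f\mathsf{jmp}_\mu),\quad(\mathsf{jmp}_\mu\mathsf{jmp}_\lambda,\varepsilon).$$
A *probe* is the empty prefix, or one of $\Diamond_f$ and $\Diamond_f^{-1}$ for a move $f$. Let $\mathit{test}$ be the conjunction of
$$(\mathsf{lev}_\lambda\wedge\Diamond_\alpha O\Diamond_{\mathsf{jmp}_\mu}\top)\to\square_\beta O\Diamond_{\mathsf{jmp}_\mu}\top$$
over all $\lambda,\mu$, all $(\alpha,\beta)\in\mathcal E_\lambda$ and all probes $O$. There are three levels so that an announcement can damage one of them in order to mark hubs on the other two.

The formula $\mathit{grid}$ says that (G1) and (G2) hold, and that (G3)–(G6) hold if the current state is a hub.

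- **(G1)** Exactly one atom of $\{\mathsf{hub}\}\cup\Lambda$ is true, and $\Diamond_i\mathsf{hub}$ for all $i$.
- **(G2)** $f\to(q\leftrightarrow\Diamond_i(\mathsf{hub}\wedge q))$ for $f\in\Lambda$, $i\ne\mathrm{ag}(f)$ and $q\in Q$.
- **(G3)** $\Diamond_f\top$ for $f\in\Lambda$, and exactly one $\mathsf{lev}_\lambda$ is true. We call $\lambda$ the *level* of the hub.
- **(G4)** $\square_{\mathsf{jmp}_\lambda}\mathsf{lev}_\lambda$, and $\mathsf{lev}_\lambda\to\square_g\mathsf{lev}_\lambda$ for $g$ a move or $\doteq$, for all $\lambda$.
- **(G5)** $(r\to\square_gr)\wedge(\neg r\to\square_g\neg r)$ for data atoms $r$, and $g$ a jump or $\doteq$.
- **(G6)** $[*]\mathit{test}$.

Let $\mathcal V\subseteq\mathsf{EL}$ be generated from the data atoms by Boolean connectives and probes. A *cell* is an equivalence class of hubs under agreement on $\mathcal V$. We write $\bar y$ for the cell of $y$, and $u\models\chi$ if the hubs in the cell $u$ satisfy $\chi\in\mathcal V$.

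**Lemma 6.** Suppose that $\mathit{grid}$ holds throughout $N$.

(a) Each label $f$ acts on cells, by $f(\bar y)=\bar z$ whenever $y\to_fz$. Jumps act as the identity. Shifts generate an action $u\mapsto u+v$ of $\mathbb Z^k$ that commutes with each $\mathsf{par}_i$.

(b) Let $f$ be a move and $\chi\in\mathcal V$. Then $u\models\Diamond_f\chi$ iff $f(u)\models\chi$. Also, $u\models\Diamond_f^{-1}\chi$ iff $u=f(u')$ for some $u'\models\chi$.

(c) The hubs of $[x]_i$ lie in one cell $\mathrm{own}_i(x)$. The sources of an arrow $x$ lie in one cell $\mathrm{home}(x)$. For a hub, put $\mathrm{home}(x)=\bar x$. Every state $x$ agrees with $\mathrm{home}(x)$ on $Q$, and
$$\mathrm{own}_i(x)=\begin{cases}f(\mathrm{home}(x))&\text{if $x$ is an $f$-arrow and }\mathrm{ag}(f)=i,\\ \mathrm{home}(x)&\text{otherwise.}\end{cases}$$

*Proof.* Call $\chi\in\mathsf{EL}$ *stable* if $y$ and $z$ agree on it whenever $y\to_gz$ for $g$ a jump or $\doteq$.

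**Claim 1:** Let $\chi$ be stable, let $y$ have level $\lambda$, and let $(\alpha,\beta)\in\mathcal E_\lambda$. If $y\to_\alpha z$ and $y\to_\beta z'$, then $z$ and $z'$ agree on $O\chi$ for every probe $O$.

**Proof of Claim 1:** Choose $\mu\ne\lambda$ such that $\mathsf{jmp}_\mu$ occurs in neither word. Consider the announcement $\xi:=\square_b((\mathsf{hub}\wedge\mathsf{lev}_\mu)\to\chi)$. Hubs sharing a class agree on their level and on $\chi$. So the hubs removed are exactly those of level $\mu$ that refute $\chi$.

An arrow with a source of level other than $\mu$ survives. Indeed, the hubs in its $b$-class are sources of it or, if its label is $\mathsf{par}_b$, targets. By (G4) they have the same level as the given source.

Thus the two paths from $y$ survive and stay outside level $\mu$. All moves between hubs outside level $\mu$ survive as well. By stability, a hub outside level $\mu$ retains a $\mathsf{jmp}_\mu$-successor if and only if it satisfied $\chi$. So at such hubs $O\Diamond_{\mathsf{jmp}_\mu}\top$ holds in $N^\xi$ if and only if $O\chi$ holds in $N$. By (A1) and (G6), $N^\xi_y\models\mathit{test}$, and the claim follows.

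**Claim 2:** Every formula of $\mathcal V$ is stable.

**Proof of Claim 2:** Data atoms are stable by (G5), and the Boolean cases are clear. Let $\chi$ be stable and let $O$ be $\Diamond_f$ or $\Diamond_f^{-1}$. Claim 1 for $(\doteq,\varepsilon)$ handles $\doteq$-steps.

Suppose that $y\to_{\mathsf{jmp}_\mu}y'$ and that $y$ satisfies $O\chi$. We apply Claim 1 to $(f\mathsf{jmp}_\mu,\mathsf{jmp}_\mu f)$. All successors chosen below exist by (G3).

- Let $O=\Diamond_f$, and take $y\to_fz$ with $\chi$ true at $z$. A $\mathsf{jmp}_\mu$-successor of $z$ satisfies $\chi$. By Claim 1 at $y$, so does an $f$-successor of $y'$.
- Let $O=\Diamond_f^{-1}$, and take $z\to_fy$ with $\chi$ true at $z$. Choose $z\to_{\mathsf{jmp}_\mu}z'\to_fy''$. Then $y''$ satisfies $O\chi$. By Claim 1 at $z$, so does $y'$.

Hence jumps preserve the truth of $O\chi$. Conversely, let $y'$ satisfy $O\chi$, and let $\lambda$ be the level of $y$. A $\mathsf{jmp}_\lambda$-successor of $y'$ satisfies $O\chi$. By Claim 1 for $(\mathsf{jmp}_\mu\mathsf{jmp}_\lambda,\varepsilon)$, so does $y$. This proves Claim 2.

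So jumps and $\doteq$-steps stay within a cell, and the two words of a pair in $\mathcal E_\lambda$ lead from a hub of level $\lambda$ to the same cell. Together with (G3), the pairs $(f,f)$ show that the moves are well-defined functions. The pairs with shifts give the rest of (a). Part (b) follows from (a), since $\mathcal V$ is closed under probes. Part (c) follows from (G1), (G2) and the definitions of $\to_{\doteq}$ and $\to_f$. ∎

### 3.4 Encoding a $\Sigma^1_1$ Property

For $v\in\mathbb Z^k$, let $\Diamond_v$ be a fixed string of shift diamonds whose steps add up to $v$. The formula $\mathit{table}$ writes the truth table of a structure on every grid. It is the conjunction of the following, for formulas in $\Theta$.

- **(T1)** $\mathsf t_\eta\leftrightarrow\Diamond_{\mathsf{par}_i}\mathsf t_\eta$ for all $i$, and $r\leftrightarrow\Diamond_{e_k}r$ for all data atoms $r$.
- **(T2)** $\mathsf t_\eta\to\Diamond_v\mathsf t_\eta$ for order formulas $\eta$ and all $v\in\{-1,0,1\}^k$ that satisfy $\eta$.
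- **(T3)** $\mathsf t_\eta\leftrightarrow\Diamond_{e_c}\mathsf t_\eta$ for $\eta=Y(v_1,\dots,v_h)$ and $c>h$.
- **(T4)** $\mathsf t_{\neg\eta}\leftrightarrow\neg\mathsf t_\eta$ and $\mathsf t_{\eta\wedge\zeta}\leftrightarrow(\mathsf t_\eta\wedge\mathsf t_\zeta)$.
- **(T5)** $\mathsf t_\eta\to\mathsf t_\zeta$, $\ \mathsf t_\zeta\leftrightarrow\Diamond_{e_c}\mathsf t_\zeta$ and $\mathsf t_\zeta\to\mathit{ev}_c(\mathsf t_\eta)$ for $\zeta=\exists v_c\,\eta$.

The formula $\mathit{names}$ assigns to each grid an element of the structure, and checks that the grid behaves like this element. It is the conjunction of the following, for $q\in Q$, $i\in A$ and $1\le c\le k$.

- **(N1)** $q\leftrightarrow\Diamond_{e_c}q$, and $\mathsf{name}_d\leftrightarrow\Diamond_{e_c}\mathsf{name}_d$ for $d\in\{1,2\}\setminus\{c\}$.
- **(N2)** $\mathit{ev}_1(\mathsf{name}_1)$, and $\mathsf{name}_1\to\big(\mathsf{name}_2\leftrightarrow(\mathsf t_{v_1\le v_2}\wedge\mathsf t_{v_2\le v_1})\big)$.
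- **(N3)** $\mathsf{name}_1\to\big((q\leftrightarrow\mathsf t_{V_q(v_1)})\wedge(\mathsf t_{E_i(v_1,v_2)}\leftrightarrow\Diamond^{-1}_{\mathsf{par}_i}\mathsf{name}_2)\big)$.

Let $\mathit{init}$ be the conjunction of $\mathsf{hub}$, $\mathsf{name}_1$, $\mathsf t_\theta$, and the formulas $\mathsf t_\eta\wedge\neg\Diamond_{-e_c}\mathsf t_\eta$ for each order formula $\eta\in\Theta$ with right-hand side $v_c$. Finally,
$$\Psi_\theta:=\mathit{init}\wedge\mathit{all}\big(\mathit{grid}\wedge(\mathsf{hub}\to(\mathit{table}\wedge\mathit{names}))\big).$$

From any pointed model $N_o$ we read off a structure $\mathfrak A(N_o)$, in which
$$Y(m_1,\dots,m_h)\quad\text{holds iff}\quad N_o\models\Diamond_{(m_1,\dots,m_h,0,\dots,0)}\mathsf t_{Y(v_1,\dots,v_h)}.$$

**Lemma 7.** If $N=N(M,\mathfrak A)$ is a standard model, then $N_o\models\Psi_\theta$ and $\mathfrak A(N_o)=\mathfrak A$.

*Proof.* By Lemma 4 it suffices to check $\mathit{init}$ at $o$ and the argument of $\mathit{all}$ everywhere.

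From a hub of level $\lambda$, the two words of a pair in $\mathcal E_\lambda$ lead to the same unique hub. In a submodel, each word leads to this hub or nowhere. So $\mathit{test}$ holds at the hubs of every submodel, which gives (G6).

The conjuncts containing $\mathit{ev}$ hold by Lemma 5(b). For (T2), the assignments satisfying an order formula are closed under addition. For (N3), the ends of the $\mathsf{par}_i$-preimages of $\pi$ are exactly the members of $[\mathrm{end}(\pi)]_i$. The remaining conjuncts and the equality $\mathfrak A(N_o)=\mathfrak A$ follow directly from the definition of $N$. ∎

**Lemma 8.** Let $N$ be a model of any cardinality with $N_o\models\Psi_\theta$, and let $\mathfrak A=\mathfrak A(N_o)$. Then $\mathfrak A\models\theta$, and $N_o$ is $Q$-bisimilar to $\mathrm{code}(\mathfrak A)$.

*Proof.* By (A2) we may assume that $N$ is the component of $o$. By Lemma 4, $\mathit{grid}$ holds everywhere, and $\mathit{table}$ and $\mathit{names}$ hold at every hub. So Lemma 6 applies.

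By Lemma 6(c), a path through hubs, $\mathsf{sh}_c$-arrows and $\mathsf{sh}_{\pm k}$-arrows changes the cell only by multiples of $e_c$ and $e_k$. Lemma 5(a) and (T1) therefore give:

> $(\ddagger)$ if a hub $y$ satisfies $\mathit{ev}_c(r)$, then $\bar y+me_c\models r$ for some $m\in\mathbb Z$.

**Claim 1:** For $\eta\in\Theta$ and $v\in\mathbb Z^k$, we have $\bar o+v\models\mathsf t_\eta$ iff $\mathfrak A\models\eta(v)$.

**Proof of Claim 1:** We use induction on $\eta$. Let $\eta$ be an order formula with right-hand side $v_c$, and let $H$ be the set of assignments satisfying it. As an additive monoid, $H$ is generated by $H\cap\{-1,0,1\}^k$. By $\mathit{init}$ and (T2), $\mathsf t_\eta$ holds on $\bar o+H$. If $v\notin H$, then $-e_c-v\in H$. So $\mathsf t_\eta$ at $\bar o+v$ would imply $\mathsf t_\eta$ at $\bar o-e_c$, contrary to $\mathit{init}$.

The other atomic formulas are handled by (T3) and the definition of $\mathfrak A$. The Boolean cases follow from (T4), and the existential case from (T5) and $(\ddagger)$. This proves Claim 1.

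Since $o$ satisfies $\mathsf t_\theta$, we obtain $\mathfrak A\models\theta$.

Call $w\in\mathbb Z^k$ a *position* of a cell $u$ if, for all $v$ and all $\eta\in\Theta$,
$$u+v\models\mathsf t_\eta\quad\text{iff}\quad\mathfrak A\models\eta(w+v).$$
By Claim 1, $\mathbf 0$ is a position of $\bar o$. The positions of $u+v$ are those of $u$ translated by $v$. By (T1) and Lemma 6(a), $u$ and $\mathsf{par}_i(u)$ have the same positions. Since $N$ is connected, Lemma 6(c) shows that every cell has a position. The formulas $0\le v_1$ and $0\le v_2$ determine its first two coordinates uniquely, and we call them $\mathrm{pos}_1(u)$ and $\mathrm{pos}_2(u)$.

**Claim 2:** There is a map $\nu$ from cells to $\mathbb Z$, invariant under shifts, such that for $d=1,2$ we have $u\models\mathsf{name}_d$ iff $\mathrm{pos}_d(u)=\nu(u)$.

**Proof of Claim 2:** Consider one orbit of $\mathbb Z^k$. By (N1) there are sets $D_1,D_2\subseteq\mathbb Z$ such that, on this orbit, $\mathsf{name}_d$ holds exactly where $\mathrm{pos}_d\in D_d$. By (N2) and $(\ddagger)$, $D_1$ is not empty. By the second part of (N2), $D_2=\{m\}$ for every $m\in D_1$. So $D_1=D_2$ is a singleton, whose element we take as the value of $\nu$.

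**Claim 3:** The map $x\mapsto\nu(\mathrm{home}(x))$ is a $Q$-bisimulation from $N$ to $\mathrm{code}(\mathfrak A)$ that sends $o$ to $0$.

**Proof of Claim 3:** The cell $\bar o$ has position $\mathbf 0$ and satisfies $\mathsf{name}_1$, so $\nu(\bar o)=0$.

*Atoms.* Given a cell $u$, choose $v$ with $\mathrm{pos}_1(u+v)=\nu(u)$. By (N1) and (N3), $u\models q$ iff $u+v\models q$ iff $V_q(\nu(u))$. Each state agrees with its home on $Q$.

*Forth.* Given a cell $u$, choose $v$ such that $u+v$ has $\mathrm{pos}_1=\nu(\mathsf{par}_i(u))$ and $\mathrm{pos}_2=\nu(u)$. Then $\mathsf{par}_i(u+v)$ satisfies $\mathsf{name}_1\wedge\Diamond^{-1}_{\mathsf{par}_i}\mathsf{name}_2$. By (N3), $E_i(\nu(\mathsf{par}_i(u)),\nu(u))$.

Shifts and jumps preserve $\nu$. So Lemma 6(c) gives $E_i(\nu(\mathrm{own}_i(x)),\nu(\mathrm{home}(x)))$ for every state $x$. States in the same $i$-class have the same $\mathrm{own}_i$, and forth follows because $E_i$ is an equivalence relation.

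*Back.* Suppose $E_i(\nu(\mathrm{home}(x)),m)$, and put $u=\mathrm{own}_i(x)$. Then $E_i(\nu(u),m)$. Choose $v$ such that $u+v$ has $\mathrm{pos}_1=\nu(u)$ and $\mathrm{pos}_2=m$. By (N3), $u+v\models\Diamond^{-1}_{\mathsf{par}_i}\mathsf{name}_2$. Translating a witnessing cell by $-v$ and using Lemma 6(a,b), we get
$$u\models\Diamond^{-1}_{\mathsf{par}_i}\Diamond_v\mathsf{name}_2.$$

This formula holds at the hubs of $[x]_i$. Hence $[x]_i$ contains a $\mathsf{par}_i$-arrow $x'$ whose home $u'$ satisfies $\Diamond_v\mathsf{name}_2$. Since $\mathsf{par}_i(u')=u$, we have $\nu(u')=\mathrm{pos}_2(u'+v)=\mathrm{pos}_2(u+v)=m$, as required. ∎

### 3.5 The Characterisation

**Lemma 9.** On models with state set $\mathbb Z$, the relation $M_x\models\varphi$ is $\Delta^1_1$ in $M$, $x$ and $\varphi\in\mathsf L$. For $n\ge1$, every $\Sigma_n$-formula defines a $\Sigma^1_n$ set of such pointed models.

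*Proof.* Consider the set of triples $(\vec\psi,x,\varphi)$ such that $x$ survives the finite sequence of announcements $\vec\psi$ and satisfies $\varphi$ afterwards. It is the unique set obeying the clauses of Definition 2.3. Uniqueness follows by induction on $\varphi$, first for $\mathcal F$ and then for $\mathsf L$. The clauses are arithmetical in $M$, so membership can be expressed with either an existential or a universal set quantifier.

The witness for a bisimulation quantifier may be taken to have state set $\mathbb Z$. So $\tilde\exists R$ is an existential quantifier over a model on $\mathbb Z$ and a bisimulation. The second statement follows by induction on $n$. ∎

**Theorem 1.** Let $A$ be finite with at least two agents, and let $\mathsf L$ be any of $\mathsf{APAL}$, $\mathsf{GAL}$, $\mathsf{CAL}$, $\mathsf{APALC}$, $\mathsf{GALC}$ and $\mathsf{CALC}$. Let $Q$ be finite and $n\ge1$. A $Q$-property is defined on countable models by a $\Sigma_n$-formula over $\mathsf L$ if and only if it is $\Sigma^1_n$.

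*Proof.* Lemma 9 gives one direction. For the other we use induction on $n$, for all $Q$ at once.

Let $\mathcal K$ be a $\Sigma^1_1$ $Q$-property. Choose $\theta$ such that the codes in $\mathcal K$ are exactly the $\mathrm{code}(\mathfrak A)$ with $\mathfrak A\models\theta$. Every member of $\mathcal K$ may be taken to have state set $\mathbb Z$ and point $0$, and so satisfies $\tilde\exists R\,\Psi_\theta$ by Lemmas 1 and 7. Every countable model of $\tilde\exists R\,\Psi_\theta$ is in $\mathcal K$ by Lemma 8, since $R\cap Q=\varnothing$.

Now let $\mathcal K$ be $\Sigma^1_{n+1}$. In a vocabulary with one additional unary symbol, there is a $\Pi^1_n$ set $B$ of structures such that the codes in $\mathcal K$ are exactly the $\mathrm{code}(\mathfrak A)$ with $\mathfrak A\in B$. Let $\theta$ say only that each $E_i$ is an equivalence relation, and form $R$ and $\Psi_\theta$.

Write $N^-$ for $N$ with all atoms outside $Q\cup R$ made false. Let
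$$\mathcal K':=\{N_o\text{ countable}\mid N^-_o\models\Psi_\theta\text{ and }\mathfrak A(N^-_o)\in B\}.$$
By (A2), this is a $(Q\cup R)$-property. It is $\Pi^1_n$, because the first condition and the map $N_o\mapsto\mathfrak A(N^-_o)$ are $\Delta^1_1$ by Lemma 9. By the induction hypothesis, some $\Sigma_n$-formula $\Phi$ defines the complement of $\mathcal K'$. We show that $\tilde\exists R\,\neg\Phi$ defines $\mathcal K$.

Let $M_0\in\mathcal K$ have state set $\mathbb Z$. Choose $\mathfrak A\in B$ whose code differs from $M$ only on atoms outside $Q$, and let $N=N(M,\mathfrak A)$. Then $N^-$ is the standard model $N(\mathrm{code}(\mathfrak A),\mathfrak A)$. So $N_o\in\mathcal K'$ by Lemma 7, and $M_0\models\tilde\exists R\,\neg\Phi$ by Lemma 1.

Conversely, let $N_o\in\mathcal K'$. Lemma 8, applied to $N^-$, shows that $N_o\in\mathcal K$. So every countable model $(P\setminus R)$-bisimilar to $N_o$ is in $\mathcal K$. ∎

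The corollaries below keep the assumptions of Theorem 1.

**Corollary 1.** On countably infinite models, a $Q$-property is definable in second-order logic if and only if it is defined by a $\Sigma_n$-formula over $\mathsf L$ for some $n$. No fixed $n$ suffices.

*Proof.* A second-order formula defines an analytical set of codes. Conversely, on a countably infinite model, second-order logic can quantify over an ordering of type $\mathbb Z$, take the point as zero, and evaluate any analytical condition on the resulting code. Now apply Theorem 1.

For the last statement, take $X\subseteq\mathbb N$ in $\Sigma^1_{n+1}\setminus\Sigma^1_n$. The $\{q\}$-property "the distance to the nearest $q$-state belongs to $X$" is $\Sigma^1_{n+1}$. It is not $\Sigma^1_n$, since $X$ reduces to it by means of finite chains with alternating $a$- and $b$-links. ∎

**Corollary 2.** On countable models, every $\mathsf{PALC}$ formula, and in particular $\blacksquare_Gp$, is equivalent to some $\tilde\exists R\,\varphi$ with $\varphi\in\mathsf{APAL}$. The same holds for $\mathsf{GAL}$ and $\mathsf{CAL}$.

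*Proof.* A $\mathsf{PALC}$ formula with atoms in $Q$ defines a $Q$-property, which is $\Sigma^1_1$ by Lemma 9. ∎

The last two corollaries do not mention forgetting. They use the fact that every satisfiable formula of $\mathsf L$ has a countable model. To see this, translate $\mathsf L$ into $L_{\omega_1\omega}$, using relativisation for announcements and countable connectives for common knowledge and the quantifiers. Then apply the downward Löwenheim–Skolem theorem.

**Corollary 3.**

(a) For every computable $Q$-code there is a satisfiable formula of $\mathsf L$ all of whose models are $Q$-bisimilar to it.

(b) Let $\Gamma$ be a set of $\mathsf{EL}$ formulas over $Q$ that is closed under consequence. Then $\Gamma$ is the set of $\mathsf{EL}$ consequences over $Q$ of a single formula of $\mathsf L$ if and only if $\Gamma$ is $\Pi^1_1$.

*Proof.* (a) Being $Q$-bisimilar to a given computable code is $\Sigma^1_1$. Take the corresponding $\Psi_\theta$, and use Lemmas 7 and 8.

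(b) A formula $\chi$ follows from $\varphi$ exactly if no model on $\mathbb Z$ satisfies $\varphi\wedge\neg\chi$. This is $\Pi^1_1$ by Lemma 9.

Conversely, if $\Gamma$ is $\Pi^1_1$, then the condition $\forall\chi\,(\chi\in\Gamma\to M_0\models\chi)$ is $\Sigma^1_1$. Take the corresponding $\Psi_\theta$. It implies $\Gamma$ by Lemma 8. If an $\mathsf{EL}$ formula $\chi$ over $Q$ is not in $\Gamma$, then some code satisfies $\Gamma\cup\{\neg\chi\}$. So $\Psi_\theta\wedge\neg\chi$ is satisfiable by Lemmas 1 and 7. ∎

The case $Q=\varnothing$ of the construction contains the theorem of [13].

**Corollary 4.** Satisfiability for $\mathsf L$ is $\Sigma^1_1$-complete. In particular, the validities of $\mathsf L$ are not recursively enumerable.

*Proof.* Membership follows from Lemma 9 and the existence of countable models. The formula $\Psi_\theta$ is computable from $\theta$. By Lemmas 7 and 8 it is satisfiable if and only if some structure satisfies $\theta$, and this problem is $\Sigma^1_1$-hard. ∎

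## 4 Discussion

We have identified the properties of countable $S5$-models over finitely many atoms that QPALs define with forgetting. Table 1 places the result next to its classical counterparts.

| Modal language | Bisimulation-invariant part of | Models |
|---|---|---|
| Basic modal logic, with or without forgetting | first-order logic [6, 20] | Kripke |
| Propositional dynamic logic with forgetting | monadic second-order logic [8, 14] | Kripke |
| QPALs with $n$ blocks of forgetting | $\Sigma^1_n$ (Theorem 1) | countable $S5$ |
| QPALs with any number of blocks | second-order logic (Corollary 1) | countably infinite $S5$ |

*Table 1: Characterisation results. The last two rows concern $Q$-properties, with at least two agents.*

Lemmas 3 and 4 answer the question in [13] of how to traverse a grid without common knowledge. A quantifier at the origin can compare two neighbouring classes on formulas of any depth. A preceding announcement turns any violation, however remote, into a difference between these classes. In addition, Theorem 1 shows that neither common knowledge nor the choice among the three quantifiers affects which $Q$-properties are projectively definable.

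Three questions are left open. First, the theorem does not describe the expressive power of the logics without auxiliary atoms. Second, the construction relies on equivalence relations, and we make no claim about other frames. Third, our witnesses are infinite even when the given model is finite. It would be interesting to know whether witnesses of polynomial size lead in the same way to the bisimulation-invariant part of the polynomial hierarchy.
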